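\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calh}{\mathcal H}
\newcommand{\calk}{\mathcal K}
\newcommand{\calv}{\mathcal V}
\DeclareMathOperator{\tr}{tr}

\title{Instance optimality of $f$-greedy regularized kernel interpolation at a fixed regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $f$-greedy algorithm builds a sparse regularized kernel interpolant by adding, at each step, a point where the current error is largest. We prove that this choice is as good as the best one, up to a constant, for each individual target function.

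Let the regularization parameter $\lambda>0$ be fixed, let the kernel be positive definite and Dini continuous on a compact subset of $\R^d$, and allow points to be repeated. Then, for every bounded function and every $n$, the uniform error after $n$ steps is at most a constant times the smallest error of a regularized interpolant with $n$ points and the same $\lambda$. The constant depends on the kernel, the domain and $\lambda$, but not on the function or on $n$, and the ratio of the two errors is asymptotically at most $5$. The error is equivalent to a $K$-functional, and it tends to zero for every function in the uniform closure of the native space. For kernel embeddings of measures the ratio tends to $1$, and we find the limit distribution of the points when the measure is unique.

If $\lambda$ exceeds a threshold given by an entropy number, the best of the first $n$ iterates is instance optimal with an absolute constant, for every continuous kernel. Finally, we show that convergence can fail if $\lambda=0$ or if the Dini condition is dropped.
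\end{abstract}

\section{Kernels, regularized interpolation and optimal points}\label{sec:intro}

We want to approximate a bounded function $f:\Omega\to\R$ on a compact set $\Omega\subset\R^d$ by a short kernel expansion. The error is measured in the norm $\|u\|_\infty:=\sup_{x\in\Omega}|u(x)|$. We first fix the notation, and refer to \cite{Wendland} for background.

Let $K:\Omega\times\Omega\to\R$ be a continuous positive definite kernel with native space $\calh$. We do not require strict positive definiteness. We set $\kappa:=\max_{x}K(x,x)$ and
\[
\omega(h):=\sup_{\|x-y\|_2\le h}\|K(\cdot,x)-K(\cdot,y)\|_\calh^2=\sup_{\|x-y\|_2\le h}\big(K(x,x)-2K(x,y)+K(y,y)\big).
\]
We call $K$ \emph{Dini continuous} if
\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(h)}{h}\,dh<\infty .
\end{equation}
Every H\"older continuous kernel has this property. Examples are the Gaussian, inverse multiquadric, Mat\'ern, Wendland and polynomial kernels.

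Let $Y=(y_1,\dots,y_m)$ be a list of points of $\Omega$, possibly with repetitions, and let $A_Y:=[K(y_i,y_j)]_{i,j}$. For $\lambda>0$, the regularized interpolant $s^\lambda(f,Y)$ is the unique minimizer in $\calh$ of
\begin{equation}\label{eq:functional}
F_Y(s):=\sum_{i=1}^m\big(f(y_i)-s(y_i)\big)^2+\lambda\|s\|_\calh^2 .
\end{equation}
By the Representer Theorem,
\begin{equation}\label{eq:representer}
s^\lambda(f,Y)=\sum_{i=1}^m\alpha_iK(\cdot,y_i),\qquad (A_Y+\lambda I)\alpha=b,\qquad b_i:=f(y_i).
\end{equation}
The smallest error that $n$ points can achieve for the given $f$ is
\[
E_n^\lambda(f):=\inf_{|Y|\le n}\|f-s^\lambda(f,Y)\|_\infty .
\]
Finding such points is a nonconvex problem, so in practice the points are chosen greedily.

Santin, Wittwar and Haasdonk \cite{SWH18} extended two greedy rules from exact interpolation \cite{SW00,WH13} to the regularized case. The $P$-greedy rule ignores $f$. For translational invariant kernels they showed that it reproduces the worst-case rates known for well distributed points. The $f$-greedy rule adds a point where the current error is largest. It is the rule that adapts to the target, and \cite{SWH18} gives no error bound for it.

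Later work on $f$-greedy concerns $\lambda=0$ and $f\in\calh$. Convergence is proved in \cite{AI24}. Uniform rates are proved in \cite{WSH23,SWH24} for the smallest error in a block of iterations, and they are extended to a multiscale scheme in \cite{AIMW26}. Native space rates for kernel embeddings of measures, and for the spaces between these and $\calh$, are obtained in \cite{KS26}. Targets outside $\calh$ have been treated for Sobolev kernels on well distributed points or on subsets of such points \cite{NWW06,EVH25,Kempf26}. Inverse and saturation statements for kernel approximation are given in \cite{Wenzel26}. These results describe classes of functions, and they do not compare the greedy points with the best points for a given $f$.

This paper makes that comparison. Let $s_n$ be the $n$-th regularized $f$-greedy interpolant. If $\lambda>0$ and $K$ is Dini continuous, we prove in Theorem~\ref{th:main} that for every bounded $f$ and every $n\ge1$
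\begin{equation}\label{eq:headline}
E_n^\lambda(f)\le\|f-s_n\|_\infty\le 5c_n\,E_n^\lambda(f),\qquad c_n\le C,\qquad \lim_{n\to\infty}c_n=1,
\end{equation}
where $C$ is independent of $f$ and $n$. No Lebesgue constant or logarithm appears, and the bound holds for every iterate. Under the same assumptions we obtain the following.
\begin{enumerate}[i)]
\item The error is equivalent to a $K$-functional of $f$, and it converges to the uniform distance from $f$ to $\calh$ (Theorem~\ref{th:main} and Corollary~\ref{cor:convergence}).
\item If $f=\int K(\cdot,y)\,d\nu(y)$ and $\nu\ne0$ is the unique such measure of least total variation $\|\nu\|$, then both errors in \eqref{eq:headline} are asymptotic to $\lambda\|\nu\|/n$. Moreover, the greedy points are asymptotically distributed as $|\nu|/\|\nu\|$ (Theorem~\ref{th:saturation}).
\end{enumerate}

The constant $C$ depends on $\lambda$, and we do not claim that it stays bounded as $\lambda\to0$. Theorem~\ref{th:absolute} gives an absolute constant for the best of the first $n$ iterates when $\lambda\ge n\varepsilon_n^2$, where $\varepsilon_n$ is an entropy number of $\calh$. For Sobolev kernels of order $\tau$, this yields the rate $n^{-\sigma/d}$ for H\"older targets of every order $\sigma<\tau$ (Corollary~\ref{cor:sobolev}). Finite candidate sets without repetitions are treated in Proposition~\ref{prop:finite}. Proposition~\ref{prop:sharp} shows that neither $\lambda>0$ nor \eqref{eq:dini} can be dropped.

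The proof starts from the observation that the coefficients in \eqref{eq:representer} are the residuals divided by $\lambda$. Hence any good point set produces a good approximation of $f$ by a measure of small total variation. We then show that the greedy algorithm competes with every such measure. Section~\ref{sec:iteration} describes the iteration, Section~\ref{sec:error} contains the estimates, and Section~\ref{sec:convergence} combines them. Ideas borrowed from online learning and from greedy approximation are credited where they are used.

\section{The greedy iteration and its energy}\label{sec:iteration}

Fix $\lambda>0$ and a bounded $f$. Given $X_n:=(x_1,\dots,x_n)$, with $X_0$ empty, we write
\[
s_n:=s^\lambda(f,X_n),\qquad r_n:=f-s_n,\qquad e_n:=\|r_n\|_\infty,\qquad J_n:=F_{X_n}(s_n).
\]
In particular $s_0=0$ and $J_0=0$. A \emph{run} of the regularized $f$-greedy algorithm is any sequence of points with
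\begin{equation}\label{eq:rule}
|r_n(x_{n+1})|\ge\gamma_ne_n\quad(n\ge0),\qquad\text{where }\gamma_n\in(0,1]\text{ and }\gamma:=\prod_{n\ge0}\gamma_n>0 .
\end{equation}
The run is \emph{exact} if $\gamma=1$. Exact runs exist for continuous $f$, and the tolerances $\gamma_n$ make the rule meaningful for all bounded $f$.

The rule of \cite{SWH18} never selects a point twice. If $f$ is continuous and $\Omega$ has no isolated points, the supremum of $|r_n|$ over $\Omega\setminus X_n$ is $e_n$. In that case the rule of \cite{SWH18}, applied on $\Omega$, is an instance of \eqref{eq:rule}, and tolerances $\gamma_n<1$ can always be met with distinct points. We return to finite sets in Section~\ref{sec:finite}.

With $k_n:=[K(x_{n+1},x_i)]_{i=1}^n$, define
\[
q_n^2:=\lambda+K(x_{n+1},x_{n+1})-k_n^T(A_{X_n}+\lambda I)^{-1}k_n .
\]
For distinct points, $q_n$ is the value at $x_{n+1}$ of the power function $Q_n^\lambda$ of \cite{SWH18}. The identity in the next proposition is known from online ridge regression \cite{ZK11}. We include its short proof.

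\begin{proposition}\label{prop:energy}
For any sequence of points the following hold.
\begin{enumerate}[i)]
\item $q_n^2\ge\lambda$ and $J_{n+1}-J_n=\lambda\, r_n(x_{n+1})^2/q_n^2$.
\item If $S\subset\N_0$ is finite and $Y:=(x_{k+1})_{k\in S}$, then $\prod_{k\in S}(q_k^2/\lambda)\le\det(I+A_Y/\lambda)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Inserting \eqref{eq:representer} into \eqref{eq:functional} gives
\begin{equation}\label{eq:J}
J_n=\lambda^2\alpha^T\alpha+\lambda\alpha^TA_{X_n}\alpha=\lambda\,\alpha^Tb=\lambda\, b^T(A_{X_n}+\lambda I)^{-1}b .
\end{equation}
The number $q_n^2$ is the Schur complement of $A_{X_n}+\lambda I$ in $A_{X_{n+1}}+\lambda I$. Moreover $k_n^T(A_{X_n}+\lambda I)^{-1}b=s_n(x_{n+1})$. The identity in i) thus follows from \eqref{eq:J} by block inversion.

As a Schur complement, $q_k^2$ satisfies
\[
q_k^2=\min\{u^T(A_{X_{k+1}}+\lambda I)u:\ u\in\R^{k+1},\ u_{k+1}=1\}\ge\lambda .
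\]
Requiring $u_{i+1}=0$ for $i\notin S$ can only increase this minimum. For $k\in S$ the restricted minima are the successive Schur complements of $A_Y+\lambda I$. Their product is $\det(A_Y+\lambda I)$, which proves ii).
\end{proof}

For a run we now set
\[
w_k:=\frac{\gamma_k^2\lambda}{q_k^2}\in(0,1],\qquad \rho_n:=\frac1n\sum_{k=0}^{n-1}w_k,\qquad
G_j:=\log\gamma^{-2}+\sup_{|Y|=j}\log\det(I+A_Y/\lambda).
\]
The numbers $G_j$ do not depend on $f$. They are nondecreasing in $j$, and $G_j\le jG_1$ by Hadamard's inequality. Proposition~\ref{prop:energy} and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:basic}
J_{k+1}-J_k\ge w_ke_k^2,\qquad \sum_{k\in S}\log\frac1{w_k}\le G_{|S|},\qquad \rho_n\ge\exp(-G_n/n).
\end{equation}
The middle inequality holds for every finite set $S$ of indices, however late in the run they occur.

It remains to bound $G_j$. Let $\varepsilon_n$ be the infimum of all $\varepsilon$ such that the unit ball of $\calh$ is covered by $2^n$ balls of radius $\varepsilon$ in the norm $\|\cdot\|_\infty$. Part i) below uses the low rank splitting of \cite{VKP21}. Part ii) is a volume comparison in the spirit of \cite{LS24,SWH24}.

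\begin{proposition}\label{prop:det}
\begin{enumerate}[i)]
\item We have $G_j/j\to0$, and hence $w_k\to1$ and $\rho_n\to1$. If $K$ is Dini continuous, then $\sum_{j\ge1}G_j/j^2<\infty$.
\item For all $n\ge1$ we have $\exp(G_n/n)\le4\gamma^{-2}\big(1+\varepsilon_n\sqrt{n/\lambda}\,\big)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
i) For $h\le1$ choose an $h$-net of $\Omega$ with $N\le c_\Omega h^{-d}$ points. Let $\Pi$ be the orthogonal projection onto the span of the kernel translates at these points. For $|Y|=j$ write $A_Y=A'+A''$, where $A'$ and $A''$ are the Gram matrices of $\Pi K(\cdot,y_i)$ and of $(I-\Pi)K(\cdot,y_i)$. The matrix $A'$ has rank at most $N$ and norm at most $j\kappa$, while $\tr A''\le j\omega(h)$. By concavity of $\log\det$,
\[
\log\det(I+A_Y/\lambda)\le\log\det(I+A'/\lambda)+\tr A''/\lambda\le N\log(1+j\kappa/\lambda)+j\omega(h)/\lambda .
\]
With $h:=j^{-1/(2d)}$ we obtain
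\[
\frac{G_j}{j}\le\frac{\log\gamma^{-2}}{j}+c_\Omega\frac{\log(1+j\kappa/\lambda)}{\sqrt j}+\frac{\omega(j^{-1/(2d)})}{\lambda}.
\]
The right hand side tends to zero because $K$ is uniformly continuous. Since
\[
\sum_{j\ge2}\frac{\omega(j^{-1/(2d)})}{j}\le2d\int_0^1\frac{\omega(h)}h\,dh,
\]
condition \eqref{eq:dini} gives $\sum_j G_j/j^2<\infty$.

If $\log(1/w_k)\ge\delta>0$ held for infinitely many $k$, then \eqref{eq:basic} would give $G_j\ge j\delta$ for all $j$. Hence $w_k\to1$, and so $\rho_n\to1$.

ii) Let $|Y|=n$, and let $B$ be the Euclidean unit ball of $\R^n$. Comparing support functions shows that
\[
A_Y^{1/2}B=\{(g(y_i))_{i=1}^n:\|g\|_\calh\le1\},\qquad (A_Y+\lambda I)^{1/2}B\subset A_Y^{1/2}B+\sqrt\lambda\,B .
\]
For $\varepsilon>\varepsilon_n$, the set $(A_Y+\lambda I)^{1/2}B$ is therefore covered by $2^n$ Euclidean balls of radius $\sqrt n\,\varepsilon+\sqrt\lambda$. Comparing volumes gives $\det(A_Y+\lambda I)^{1/2}\le2^n(\sqrt n\,\varepsilon+\sqrt\lambda)^n$, and the claim follows.
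\end{proof}

\section{Error estimation}\label{sec:error}

For a finite signed Borel measure $\nu$ on $\Omega$, with total variation $\|\nu\|$, let $K\nu:=\int K(\cdot,y)\,d\nu(y)$. This function belongs to $\calh$, and
\begin{equation}\label{eq:embedding}
(K\nu,u)_\calh=\int u\,d\nu\qquad\text{for all }u\in\calh .
\end{equation}
Let $\calv$ be the space of all functions $K\nu$, with norm $\|g\|_\calv:=\min\{\|\nu\|:K\nu=g\}$. The minimum is attained by weak-$*$ compactness. We put $\|g\|_\calv:=\infty$ for $g\notin\calv$. The quantity that governs the error is the $K$-functional
\[
\calk(f,t):=\inf_\nu\big(\|f-K\nu\|_\infty+t\|\nu\|\big),\qquad t>0 .
\]
We first show that it bounds from below the error of \emph{every} regularized interpolant.

\begin{proposition}\label{prop:lower}
Let $\mu>0$ and $|Y|\le m$, and set $u:=f-s^\mu(f,Y)$. Then
\begin{equation}\label{eq:measure}
s^\mu(f,Y)=K\nu\quad\text{with}\quad\nu:=\frac1\mu\sum_iu(y_i)\,\delta_{y_i},\qquad\|\nu\|\le\frac m\mu\|u\|_\infty .
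\end{equation}
Consequently $\calk(f,t)\le(1+tm/\mu)\,E_m^\mu(f)$ for all $t>0$.
\end{proposition}
\begin{proof}
The linear system in \eqref{eq:representer}, with parameter $\mu$, reads $\mu\alpha_i=u(y_i)$. This gives \eqref{eq:measure}. Using this $\nu$ in the definition of $\calk$ and taking the infimum over $Y$ gives the last claim.
\end{proof}

The next proposition is the matching upper bound for the best iterate. Its model is the analysis of the orthogonal greedy algorithm in \cite{DT96,BCDD08}, which tracks the Hilbert space norm of the residual. That norm is not available here, since $f$ need not lie in $\calh$. We track the energy $J_k$ instead. The part of $f$ outside $\calv$ then enters only through its uniform norm.

\begin{proposition}\label{prop:best}
For any run and any $n\ge1$, let $\bar e:=\min_{0\le k<n}e_k$. Then the following hold.
\begin{enumerate}[i)]
\item For all $g\in\calh$ we have $\rho_n\bar e^2\le\|f-g\|_\infty^2+\frac\lambda n\|g\|_\calh^2$.
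\item For all measures $\nu$ we have
\[
\bar e\le\frac{\|f-K\nu\|_\infty}{\sqrt{\rho_n}}+\frac{4\lambda\|\nu\|}{n\rho_n}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:basic} and the minimality of $s_n$, every $g\in\calh$ satisfies
\begin{equation}\label{eq:upperJ}
n\rho_n\bar e^2\le J_n\le F_{X_n}(g)\le n\|f-g\|_\infty^2+\lambda\|g\|_\calh^2 .
\end{equation}
This is i).

For ii), let $g:=K\nu$, $\eta:=\|f-g\|_\infty$ and $V:=\lambda\|\nu\|$. We may assume $\bar e>0$. We may also assume $V>0$, since otherwise i) applies with $g=0$. Define
\[
\Psi_k:=\lambda\|g\|_\calh^2-J_k-2V\eta .
\]
We have $J_k\ge\lambda\|s_k\|_\calh^2\ge2\lambda(g,s_k)_\calh-\lambda\|g\|_\calh^2$. Together with \eqref{eq:embedding} this gives
\begin{equation}\label{eq:key}
\lambda\|g\|_\calh^2-J_k\le2\lambda(g,g-s_k)_\calh=2\lambda\int(g-s_k)\,d\nu\le2V(\eta+e_k),
\end{equation}
that is, $\Psi_k\le2Ve_k$. On the other hand, \eqref{eq:upperJ} gives $\Psi_n\ge-n\eta^2-2V\eta$.

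Let $\varphi(t):=\max\{\bar e,\,t/(2V)\}$ for $t\in\R$. For $k<n$ we have $e_k\ge\varphi(\Psi_k)$, so \eqref{eq:basic} implies $\Psi_k-\Psi_{k+1}\ge w_k\varphi(\Psi_k)^2$. Since $\varphi$ is positive and nondecreasing,
\[
\int_{\Psi_{k+1}}^{\Psi_k}\frac{dt}{\varphi(t)^2}\ge\frac{\Psi_k-\Psi_{k+1}}{\varphi(\Psi_k)^2}\ge w_k .
\]
We sum over $k<n$ and split the resulting integral at $t=2V\bar e$:
\[
n\rho_n\le\int_{-n\eta^2-2V\eta}^\infty\frac{dt}{\varphi(t)^2}=\frac{n\eta^2+2V\eta+2V\bar e}{\bar e^2}+\frac{2V}{\bar e}.
\]
With $v:=V/n$ this becomes
\[
\bar e\,(\rho_n\bar e-4v)\le\eta^2+2v\eta .
\]
If we had $\bar e>\eta/\sqrt{\rho_n}+4v/\rho_n$, the left hand side would be strictly larger than $\eta^2+4v\eta/\sqrt{\rho_n}$. This is impossible because $\rho_n\le1$.
\end{proof}

The errors $e_n$ need not decrease, so a bound for the best iterate does not yet control $s_n$. The next proposition shows that regularization makes the errors almost monotone. We compare the later iterates with each earlier one. This device was used by Shamir and Zhang \cite{SZ13} for the last iterate of subgradient descent, and here $1-w_k$ plays the role of the step size.

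\begin{proposition}\label{prop:monotone}
For any run and any $n\ge1$,
\[
e_n\le C_n\min_{0\le m\le n}e_m,\qquad\text{where}\quad C_n^2:=\frac1{w_n}\prod_{j=1}^n\Big(1+\frac{1-w_{n-j}}j\Big).
\]
If $K$ is Dini continuous, then $C_n\to1$ and
\begin{equation}\label{eq:Cn}
\log C_n^2\le G_1+\sum_{j\ge1}\frac{G_j}{j(j+1)}<\infty .
\end{equation}
\end{proposition}
\begin{proof}
Fix $n$. For $m\le n$ let $M_m:=(n-m+1)^{-1}\sum_{k=m}^nw_ke_k^2$. By \eqref{eq:basic} and the minimality of $s_{n+1}$,
\begin{equation}\label{eq:window}
\sum_{k=m}^nw_ke_k^2\le J_{n+1}-J_m\le F_{X_{n+1}}(s_m)-J_m=\sum_{k=m}^nr_m(x_{k+1})^2\le(n-m+1)\,e_m^2 .
\end{equation}
Thus $M_m\le e_m^2$. For $m<n$ and $j:=n-m$ it follows that
\[
jM_{m+1}=(j+1)M_m-w_me_m^2\le(j+1-w_m)M_m .
\]
We iterate this inequality up to $M_n=w_ne_n^2$ and obtain
\[
w_ne_n^2\le M_m\prod_{j=1}^{n-m}\Big(1+\frac{1-w_{n-j}}j\Big)\le w_nC_n^2\,e_m^2 .
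\]
This is the first claim.

Now put $\ell_k:=\log(1/w_k)\ge1-w_k$. Using $1/i=\sum_{j\ge i}1/(j(j+1))$, we get
\[
0\le\log C_n^2\le\ell_n+\sum_{i=1}^n\frac{\ell_{n-i}}i=\ell_n+\sum_{j\ge1}\frac1{j(j+1)}\sum_{i=1}^{\min(j,n)}\ell_{n-i}.
\]
By \eqref{eq:basic}, $\ell_n\le G_1$ and the inner sum is at most $G_j$. Proposition~\ref{prop:det}\,i) then gives \eqref{eq:Cn}. For fixed $j$ the inner sum tends to zero as $n\to\infty$, because $\ell_k\to0$. Dominated convergence gives $C_n\to1$.
\end{proof}

\section{Instance optimality and convergence}\label{sec:convergence}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $K$ be positive definite and Dini continuous on the compact set $\Omega$, and let $\lambda>0$. There is a constant $C=C(K,\Omega,\lambda,\gamma)$ with the following property. For every bounded $f$ and every run \eqref{eq:rule} there are numbers $c_n\in[1,C]$ with $c_n\to1$ such that, for all $n\ge1$,
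\begin{equation}\label{eq:oracle}
\|f-s_n\|_\infty\le c_n\inf_\nu\Big(\|f-K\nu\|_\infty+\frac{4\lambda}n\|\nu\|\Big).
\end{equation}
In particular:
\begin{enumerate}[i)]
\item $E_n^\lambda(f)\le\|f-s_n\|_\infty\le5c_n\,E_n^\lambda(f)$.
\item $\frac12\calk(f,\lambda/n)\le\|f-s_n\|_\infty\le4c_n\,\calk(f,\lambda/n)$.
\item For all $m\ge1$ and $\mu>0$ we have $\|f-s_n\|_\infty\le c_n\big(1+\frac{4\lambda m}{\mu n}\big)E_m^\mu(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $c_n:=C_n/\rho_n$. Proposition~\ref{prop:monotone} and Proposition~\ref{prop:best}\,ii) give \eqref{eq:oracle}. We have $c_n\to1$ by Propositions~\ref{prop:det} and~\ref{prop:monotone}. Since $\rho_n\ge\exp(-G_1)$, the bound \eqref{eq:Cn} shows that we may take
\[
C:=\exp\Big(\frac32G_1+\frac12\sum_{j\ge1}\frac{G_j}{j(j+1)}\Big).
\]
The right hand side of \eqref{eq:oracle} is $c_n\calk(f,4\lambda/n)$. Hence iii) follows from Proposition~\ref{prop:lower}, and the upper bound in i) is the case $m=n$, $\mu=\lambda$. The lower bound in i) holds by definition. Finally, ii) follows from $\calk(f,\lambda/n)\le2E_n^\lambda(f)$ and $\calk(f,4t)\le4\calk(f,t)$.
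\end{proof}

Part iii) explains in which sense $s_n$ is a sparse substitute for a large model. Up to the factor $5c_n$, it is as accurate as any regularized interpolant on any number $m$ of points whose normalized parameter $\mu/m$ is at least $\lambda/n$.

\begin{corollary}\label{cor:convergence}
Under the assumptions of Theorem~\ref{th:main}, every run satisfies the following.
\begin{enumerate}[i)]
\item $\lim_{n\to\infty}\|f-s_n\|_\infty=\inf_{g\in\calh}\|f-g\|_\infty$. If $\calh$ is dense in $C(\Omega)$, then $s_n\to f$ uniformly for every continuous $f$.
\item For $0<\theta\le1$, we have $e_n=O(n^{-\theta})$ if and only if $\calk(f,t)=O(t^\theta)$ as $t\to0$.
\item We have $\sum_ne_n^2<\infty$ if and only if $f\in\calh$.
\end{enumerate}
\end{corollary}
\begin{proof}
Propositions~\ref{prop:best}\,i) and~\ref{prop:monotone} give $\limsup_ne_n\le\|f-g\|_\infty$ for each $g\in\calh$. Since $s_n\in\calh$, this proves i). Part ii) follows from Theorem~\ref{th:main}\,ii) and the monotonicity of $\calk(f,\cdot)$.

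If $f\in\calh$, then $\sum_{k<n}w_ke_k^2\le J_n\le\lambda\|f\|_\calh^2$ and $w_k\ge\exp(-G_1)$, so $\sum_ke_k^2<\infty$. Conversely, Proposition~\ref{prop:energy}\,i) gives $\lambda\|s_n\|_\calh^2\le J_n\le\sum_ke_k^2$. If this sum is finite, the sequence $(s_n)$ is bounded in $\calh$ and converges pointwise to $f$. Hence $f\in\calh$.
\end{proof}

\begin{remark}
Part i) also covers bounded noise. Suppose that $f_0$ is in the uniform closure of $\calh$ and that the algorithm is run on data $f$ with $\|f-f_0\|_\infty\le\delta$. Then $\limsup_n\|f_0-s_n\|_\infty\le2\delta$. This needs no early stopping and no knowledge of $\delta$.
\end{remark}

In applications $\lambda$ is small and is often chosen together with the budget $n$. The next result has absolute constants, and it does not need the Dini condition. It concerns the best of the first $n$ iterates, which is easy to identify because the selection rule evaluates the errors anyway.

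\begin{theorem}\label{th:absolute}
Let $K$ be continuous and positive definite on $\Omega$. Let $n\ge1$ and $\lambda>0$ satisfy $\lambda\ge n\varepsilon_n^2$. For every bounded $f$ and every run, the number $\bar e:=\min_{0\le k<n}\|f-s_k\|_\infty$ satisfies
\[
\bar e\le\frac4\gamma\inf_{g\in\calh}\Big(\|f-g\|_\infty^2+\frac\lambda n\|g\|_\calh^2\Big)^{1/2},\qquad
\bar e\le\frac1{\gamma^2}\inf_\nu\Big(4\|f-K\nu\|_\infty+\frac{64\lambda}n\|\nu\|\Big).
\]
In particular $\bar e\le68\gamma^{-2}E_m^\mu(f)$ whenever $\mu/m\ge\lambda/n$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic} and Proposition~\ref{prop:det}\,ii) we have $1/\rho_n\le16\gamma^{-2}$. Insert this in Proposition~\ref{prop:best}. The last claim then follows from \eqref{eq:measure}.
\end{proof}

\subsection{Saturation and distribution of the points}

For fixed $\lambda$, the fastest possible order is $1/n$. On the class where this order is reached, the greedy points are optimal with constant exactly one. For $f=K\nu$, the quantity $D_n$ in the proof below is, up to the factor $\lambda$, the posterior variance of the functional $\int\cdot\,d\nu$ given noisy samples. The result is thus a counterpart of Elfving's description of optimal designs \cite{Elfving}, reached by a sequential construction similar to Wynn's \cite{Wynn}.

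\begin{theorem}\label{th:saturation}
Under the assumptions of Theorem~\ref{th:main}, the following hold for every bounded $f$ and every run.
\begin{enumerate}[i)]
\item $\displaystyle\lim_{n\to\infty}n\,\|f-s_n\|_\infty=\lim_{n\to\infty}n\,E_n^\lambda(f)=\lambda\|f\|_\calv\in[0,\infty]$.
\item Let $0\ne f\in\calv$, and assume that exactly one measure $\nu$ satisfies $K\nu=f$ and $\|\nu\|=\|f\|_\calv$. Then
\[
\pi_n:=\frac1n\sum_{k=1}^n\delta_{x_k}\ \longrightarrow\ \frac{|\nu|}{\|\nu\|}\qquad\text{weak-}*.
\]
The uniqueness assumption holds whenever $\calh$ is dense in $C(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Suppose that $L:=\liminf_nnE_n^\lambda(f)$ is finite. Choose $n_j\to\infty$ and lists $Y_j$ with $|Y_j|\le n_j$ such that $n_j\|f-s^\lambda(f,Y_j)\|_\infty\to L$. By \eqref{eq:measure}, $s^\lambda(f,Y_j)=K\nu_j$ with $\limsup_j\|\nu_j\|\le L/\lambda$. A weak-$*$ cluster point $\nu$ of $(\nu_j)$ satisfies $K\nu=f$ and $\|\nu\|\le L/\lambda$. Hence, in all cases,
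\begin{equation}\label{eq:liminf}
\liminf_nne_n\ge\liminf_nnE_n^\lambda(f)\ge V:=\lambda\|f\|_\calv .
\end{equation}

It remains to prove $\limsup_nne_n\le V$ when $0<V<\infty$. Let $f=K\nu$ with $\lambda\|\nu\|=V$, and put $D_k:=\lambda\|f\|_\calh^2-J_k$. Since $J_k\le F_{X_k}(f)=\lambda\|f\|_\calh^2$, we have $D_k\ge0$. Therefore \eqref{eq:basic}, \eqref{eq:liminf} and $w_k\to1$ give
\[
D_n\ge\sum_{k\ge n}w_ke_k^2\ge(1-o(1))\frac{V^2}n .
\]
In particular all $D_k$ are positive.

By \eqref{eq:J} we have $J_k=\lambda(s_k,f)_\calh$, and so $D_k=\lambda\int r_k\,d\nu\le Ve_k$. It follows that
\[
\frac1{D_{k+1}}-\frac1{D_k}\ge\frac{D_k-D_{k+1}}{D_k^2}\ge\frac{w_ke_k^2}{D_k^2}\ge\frac{w_k}{V^2}.
\]
Summing gives $D_n\le V^2/(n\rho_n)$. Together with the lower bound, this shows that $nD_n\to V^2$.

Fix $\theta\in(0,1)$ and let $m:=\lfloor\theta n\rfloor$. By Proposition~\ref{prop:monotone},
\[
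(n-m)\Big(\min_{m\le k<n}w_k\Big)\frac{e_n^2}{C_n^2}\le\sum_{k=m}^{n-1}w_ke_k^2\le D_m-D_n=\frac{V^2}n\Big(\frac1\theta-1+o(1)\Big).
\]
Hence $\limsup_nn^2e_n^2\le V^2/\theta$, and we let $\theta\to1$.

ii) By \eqref{eq:measure}, $s_n=K\nu_n$ with $|\nu_n|\le(ne_n/\lambda)\pi_n$. By i), $ne_n/\lambda\to\|\nu\|$. Let $(\tilde\nu,\pi)$ be any weak-$*$ cluster point of $(\nu_n,\pi_n)$. Then $K\tilde\nu=f$, and
\[
\Big|\int u\,d\tilde\nu\Big|\le\|\nu\|\int|u|\,d\pi\qquad\text{for all }u\in C(\Omega).
\]
This means $|\tilde\nu|\le\|\nu\|\pi$. In particular $\|\tilde\nu\|\le\|\nu\|$, so $\tilde\nu=\nu$ by uniqueness. The measures $|\nu|\le\|\nu\|\pi$ have the same total mass, and are therefore equal.

Finally, if $\calh$ is dense in $C(\Omega)$, then \eqref{eq:embedding} shows that $\nu\mapsto K\nu$ is injective.
\end{proof}

\subsection{Finite sets of candidates}\label{sec:finite}

Let $\Omega_h\subset\Omega$ be a set of $N$ data points. The results above apply with $\Omega_h$ in place of $\Omega$, provided that a point may be selected again. The implementation in \cite{SWH18} excludes this, and selects
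\begin{equation}\label{eq:norepeat}
x_{k+1}\in\Omega_h\setminus X_k\qquad\text{with}\qquad|r_k(x_{k+1})|=e_k':=\max_{x\in\Omega_h\setminus X_k}|r_k(x)| .
\end{equation}
Instance optimality persists for $e_n'$, the error at the points that have not been selected. In the next statement $C$ and $\varepsilon_n$ refer to $\Omega$ and to $\gamma=1$, so they do not depend on $\Omega_h$.

\begin{proposition}\label{prop:finite}
Let the points be selected by \eqref{eq:norepeat} with $\lambda>0$, and let $1\le n<N$. Let $Y$ consist of $m$ distinct points of $\Omega_h$, let $\mu\ge\lambda\max\{1,m/n\}$, and set $\eta:=\max_{\Omega_h}|f-s^\mu(f,Y)|$.
\begin{enumerate}[i)]
\item If $K$ is Dini continuous, then $e_n'\le5C\eta$.
\item If $\lambda\ge n\varepsilon_n^2$, then $\min_{0\le k<n}e_k'\le68\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
The inequalities \eqref{eq:basic} hold with $e_k'$ in place of $e_k$. So does \eqref{eq:window}, because later points never belong to the earlier lists. Hence the inequality of Proposition~\ref{prop:monotone} and the bound \eqref{eq:Cn} remain valid. The bound \eqref{eq:upperJ} only involves values of $f-g$ on $\Omega_h$. It is thus enough to prove \eqref{eq:key}, with $e_k'$, for $g:=s^\mu(f,Y)$.

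Let $u:=f-g$ and $t:=\lambda/\mu\le1$. By \eqref{eq:measure}, $g=K\nu$ with $V:=\lambda\|\nu\|=t\sum_{y\in Y}|u(y)|\le n\eta$. We now keep the data term of $J_k$, which was discarded in \eqref{eq:key}:
\[
\lambda\|g\|_\calh^2-J_k\le2t\sum_{y\in Y}u(y)\big(r_k(y)-u(y)\big)-\sum_{x\in X_k}r_k(x)^2 .
\]
A point $y\in Y\cap X_k$ contributes
\[
2tu(y)r_k(y)-r_k(y)^2-2tu(y)^2\le(t^2-2t)u(y)^2\le0 .
\]
A point $y\in Y\setminus X_k$ contributes at most $2t|u(y)|e_k'$, and the remaining terms are nonpositive. So the right hand side is at most $2Ve_k'$, as required.

The proof of Proposition~\ref{prop:best} now gives $\min_{k<n}e_k'\le\eta/\sqrt{\rho_n}+4\eta/\rho_n$. Both claims follow as in Theorems~\ref{th:main} and~\ref{th:absolute}.
\end{proof}

The choice $Y=\Omega_h$ and $\mu=\lambda N/n$ compares the greedy model with the model built on all $N$ data points.

\section{Examples and counterexamples}\label{sec:examples}

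\subsection{Kernels of finite smoothness}

Let $K(x,y)=\Phi(x-y)$, where $\hat\Phi(\xi)$ is bounded above and below by positive multiples of $(1+\|\xi\|_2^2)^{-\tau}$ and $\tau>d/2$. Such kernels are H\"older continuous. The native space consists of the restrictions to $\Omega$ of functions in $W_2^\tau(\R^d)$, and it is dense in $C(\Omega)$ \cite{Wendland}.

On a cube, the unit ball of $W_2^\tau$ has entropy numbers of order $n^{-\tau/d}$ in the uniform norm \cite{BS67}. Enclosing $\Omega$ in a cube, we get $\varepsilon_n\le c_0n^{-\tau/d}$ for some $c_0>0$. We call $K$ a \emph{Green kernel} if $\tau\in\N$ and $(I-\Delta)^\tau\Phi=\delta_0$. These are Mat\'ern kernels.

\begin{corollary}\label{cor:sobolev}
For each $n$, consider an exact run with $\lambda:=c_0^2n^{1-2\tau/d}$, and let $\bar e_n$ be the smallest error among its first $n$ iterates. Let $\sigma>0$ be a noninteger.
\begin{enumerate}[i)]
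\item If $\sigma<\tau$ and $f$ is the restriction of a function in $C^\sigma(\R^d)$, then $\bar e_n=O(n^{-\sigma/d})$.
\item If $K$ is a Green kernel, $\sigma<2\tau$, and $f\in C^\sigma(\R^d)$ is supported in the interior of $\Omega$, then $\bar e_n=O(n^{-\sigma/d})$.
\item If $f\in\calv$, then $\bar e_n=O(n^{-2\tau/d})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $h:=n^{-1/d}$, so that $\lambda/n=c_0^2h^{2\tau}\ge\varepsilon_n^2$. We apply Theorem~\ref{th:absolute}, which gives iii) directly.

For i) we may assume that $f$ has compact support. Its $j$-th Littlewood--Paley block is then $O(2^{-j\sigma})$ in both $L_\infty$ and $L_2$. Let $g$ be the sum of the blocks with $2^j\le1/h$. Then $\|f-g\|_\infty=O(h^\sigma)$ and $\|g\|_\calh=O(h^{\sigma-\tau})$, and the first bound of the theorem applies.

For ii) let $g$ be the convolution of $f$ with $h^{-d}\psi(\cdot/h)$. Here $\psi$ is smooth and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,2\tau$. For small $h$ the support of $g$ lies in $\Omega$, so $g=K\nu$ with $d\nu=(I-\Delta)^\tau g\,dx$. We have $\|f-g\|_\infty=O(h^\sigma)$ and $\|\nu\|=O(h^{\sigma-2\tau})$, and the second bound of the theorem applies.
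\end{proof}

The same $\lambda$ works for all $\sigma$, and $\Omega$ needs no regularity. If $\Omega$ has interior points, $n^{-\sigma/d}$ is also the order of the entropy numbers of the H\"older ball. The rate in iii) is the one that \cite{SWH24} and \cite{KS26} together give for $\lambda=0$.

For fixed $\lambda$, Theorem~\ref{th:saturation} becomes explicit. Let $K$ be a Green kernel, and let $0\ne f\in C^{2\tau}(\R^d)$ be supported in the interior of $\Omega$. Then
\[
\lim_{n\to\infty}n\,\|f-s_n\|_\infty=\lambda\,\|(I-\Delta)^\tau f\|_{L_1(\Omega)},
\]
and the greedy points have a limit density proportional to $|(I-\Delta)^\tau f|$.

\subsection{Necessity of the assumptions}

Without either assumption of Theorem~\ref{th:main}, even convergence can fail. For $\lambda=0$, an exact run means $f$-greedy interpolation with exact maximization, and a run that reaches zero error counts as convergent. The two constructions are independent of the rest of the paper, and they are given in Appendix~\ref{app}.

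\begin{proposition}\label{prop:sharp}
\begin{enumerate}[i)]
\item Let $\Omega=[0,1]$ and $K(x,y)=\int_\R e^{i(x-y)\xi}p(\xi)\,d\xi$, where $p>0$ is even and $\int(1+\xi^2)p(\xi)\,d\xi<\infty$. There are $f\in C(\Omega)$ and an exact run with $\lambda=0$ whose errors do not tend to zero.
\item Let $\omega_0:(0,1]\to(0,1]$ be nondecreasing, with $\omega_0(0+)=0$ and $\int_0^1\omega_0(h)\,dh/h=\infty$. Let $\Omega=\{0\}\cup\{1/m:m\ge1\}$ and $\lambda=1$. There are a continuous positive definite kernel with $\omega\le16\,\omega_0$, a function $f$ in the uniform closure of $\calh$, and an exact run with $\sup_ne_n=\infty$.
\end{enumerate}
\end{proposition}

Part i) includes the Gaussian kernel. For the same kernel and the same $f$, every run with any $\lambda>0$ converges uniformly by Corollary~\ref{cor:convergence}. Part ii) shows that \eqref{eq:dini} is the exact condition on the modulus $\omega$ that guarantees convergence on all compact sets.

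\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app}

\begin{proof}[Proof of i)]
We first show that two close points produce a large cardinal function. Let $X$ be a finite set containing $0$, and let $\Pi$ be the orthogonal projection onto the span of its kernel translates. Put $\phi_z:=(I-\Pi)K(\cdot,z)$. The cardinal function of $z$ for the set $X\cup\{z\}$ is $\phi_z/\|\phi_z\|_\calh^2$.

The map $y\mapsto K(\cdot,y)$ is differentiable in $\calh$, and $\phi_0=0$. Hence, as $z\downarrow0$,
\[
\phi_z/z\to\psi:=(I-\Pi)\,\partial_yK(\cdot,y)|_{y=0}
\]
in $\calh$, and therefore uniformly. Since $p>0$, the derivative at $0$ is linearly independent of the point evaluations, so $\psi\ne0$. Thus
\begin{equation}\label{eq:cardinal}
\|\phi_z\|_\infty/\|\phi_z\|_\calh^2\to\infty\qquad\text{as }z\downarrow0 .
\end{equation}

Assume now, for a contradiction, that all exact runs converge for all continuous functions. We construct continuous functions $f_j$ with $f_j(0)=\|f_j\|_\infty=1$. We also construct points $x_1=0,x_2,\dots,x_{m_j}$ that begin an exact run for $f_j$, with positive errors $e_0,\dots,e_{m_j}$. We start with $f_1:=1$ and $m_1:=1$.

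Given $f_j$, let $t:=\min\{2^{-j},e_0,\dots,e_{m_j}\}$. Continue the run up to the first index $n$ with $e_n<t$, so that $n>m_j$. Choose $\beta\in(e_n,t)$. Let $\chi$ be the hat function of height $\beta$ on $[h,3h]$, and put $f_{j+1}:=f_j-\chi$.

For small $h$, none of $x_1,\dots,x_n$ lies in $[h,3h]$, so $s_0,\dots,s_n$ do not change. Also $f_{j+1}(0)=\|f_{j+1}\|_\infty=1$. For $1\le k\le n$ we have $r_k(0)=0$, so the maximum of $|r_k-\chi|$ on $[h,3h]$ tends to $\beta$ as $h\to0$. For small $h$ this has two consequences.
\begin{itemize}
\item For $k<n$ we have $\beta<t\le e_k$. So $e_k$ does not change, and $x_{k+1}$ is still a maximizer.
\item For $k=n$ we have $\beta>e_n$. So the new maximum is attained at some $z\in[h,3h]$, and its value is close to $\beta$.
\end{itemize}
We take $x_{n+1}:=z$ and $m_{j+1}:=n+1$. The next interpolant is $s_n+(r_n-\chi)(z)\,\phi_z/\|\phi_z\|_\calh^2$, with $X=X_n$. By \eqref{eq:cardinal}, we can choose $h$ so small that $e_{m_{j+1}}\ge j$.

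The functions $f_j$ converge uniformly to a continuous $f$. For each $k$, the quantities $s_k$, $e_k$ and $r_k(x_{k+1})$ are eventually independent of $j$. Hence $(x_k)$ is an exact run for $f$ with $e_{m_{j+1}}\ge j$ for all $j$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of ii)]
The triangular construction below is related to the lower bounds for the last iterate of subgradient descent in \cite{HLPR19}.

\emph{One block.} Let $1\ge\theta_0\ge\dots\ge\theta_N>0$. Put $a_0:=0$ and $a_j:=\theta_j/(4j)$ for $j\ge1$. Define matrices $U$ and $B$ by
\[
(Uu)_j:=(1+\theta_j)u_j-a_j\sum_{l<j}u_l\quad(0\le j\le N),\qquad B:=U^TU-I .
\]
Let $\bar u_j:=j^{-1}\sum_{l<j}u_l$ and $\bar u_0:=0$. Since the $\theta_j$ are nonincreasing, Hardy's inequality gives $\sum_j\theta_j\bar u_j^2\le4\sum_j\theta_ju_j^2$. With the Cauchy--Schwarz inequality we obtain
\[
u^TBu\ge\sum_j2\theta_ju_j\Big(u_j-\frac{\bar u_j}4\Big)\ge\sum_j\theta_ju_j^2 .
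\]
So $B$ is positive definite. Its diagonal satisfies
\[
B_{ll}=(1+\theta_l)^2-1+\sum_{j>l}a_j^2\le4\theta_l .
\]

We use $B$ as a kernel on $\{0,\dots,N\}$, with $\lambda=1$ and $f=1$, and select the points in the order $N,N-1,\dots$. In this order $U^T$ is the Cholesky factor of $B+I$. By forward substitution, once $N,\dots,j+1$ have been selected, the residual has the same value $t_j$ at all remaining points, where
\[
t_N=1,\qquad t_{j-1}=t_j\Big(1+\frac{a_j}{1+\theta_j}\Big).
\]
At a selected point $i>j$ the residual is the coefficient $\alpha_i$. By backward substitution,
\[
(1+\theta_i)\alpha_i=\frac{t_i}{1+\theta_i}+a_i\sum_{j<l<i}\alpha_l .
\]
Since $t_i\le t_j$, induction on $i$ gives $0\le\alpha_i\le t_j(1+\theta_i/4)/(1+\theta_i)\le t_j$. Thus this order is an exact run. Its errors increase, and they reach
\begin{equation}\label{eq:growth}
t_0\ge\frac18\sum_{j=1}^N\frac{\theta_j}j .
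\end{equation}

\emph{Assembling the blocks.} The distance from $1/m$ to the rest of $\Omega$ is $1/(m(m+1))$. Put $\vartheta_m:=\omega_0\big(1/(m(m+1))\big)$. These numbers are nonincreasing, and $\sum_m\vartheta_m/m=\infty$ by the assumption on $\omega_0$.

We split the positive integers into consecutive blocks $\{m_k,\dots,m_k+N_k\}$, $k\ge1$, and use $\theta_j:=\vartheta_{m_k+j}$ on the $k$-th block. By \eqref{eq:growth} we can choose $N_k$ so large that $t_0\ge k^2$ on this block. Let $K$ be given by the matrix $B$ on the points $1/m$ of each block. Let $K$ vanish between different blocks, and let $K(0,\cdot):=0$. For $x\ne y$ we have $K(x,x)\le4\omega_0(|x-y|)$, so
\[
\|K(\cdot,x)-K(\cdot,y)\|_\calh^2\le2K(x,x)+2K(y,y)\le16\,\omega_0(|x-y|).
\]
In particular $K$ is continuous.

Let $f:=1/k$ on the $k$-th block, and $f(0):=0$. The space $\calh$ contains all finitely supported functions that vanish at $0$, so $f$ is in its uniform closure. By Propositions~\ref{prop:det}\,i) and~\ref{prop:best}\,i), every run satisfies $\inf_ne_n=0$.

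The blocks do not interact, and an untouched block $k$ has error $1/k$. Hence every run enters every block. When an exact run first enters block $k$, the global error is $1/k$. It may then follow the order described above, because the error on this block increases while the other blocks do not change. It thereby reaches an error $t_0/k\ge k$. Breaking ties in this way in every block gives $\sup_ne_n=\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AI24} K.~Albrecht and A.~Iske. On the convergence of generalized kernel-based interpolation by greedy data selection algorithms. arXiv:2407.03840, 2024.

\bibitem{AIMW26} S.~Avesani, A.~Iske, M.~Multerer, and T.~Wenzel. Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

\bibitem{BCDD08} A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 36, 2008.

\bibitem{BS67} M.~\v S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

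\bibitem{DT96} R.~A. DeVore and V.~N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 5, 1996.

\bibitem{EVH25} T.~Ehring, M.-P. Vogel, and B.~Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.

\bibitem{Elfving} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23, 1952.

\bibitem{HLPR19} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Proc. COLT}, 2019.

\bibitem{KS26} T.~Karvonen and G.~Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

\bibitem{Kempf26} R.~Kempf. Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530, 2026.

\bibitem{LS24} Y.~Li and J.~W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.}, 34, 2024.

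\bibitem{NWW06} F.~J. Narcowich, J.~D. Ward, and H.~Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.}, 24, 2006.

\bibitem{SWH24} G.~Santin, T.~Wenzel, and B.~Haasdonk. On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces. \emph{SIAM J. Numer. Anal.}, 62, 2024. arXiv:2307.09811.

\bibitem{SWH18} G.~Santin, D.~Wittwar, and B.~Haasdonk. Greedy regularized kernel interpolation. arXiv:1807.09575, 2018.

\bibitem{SW00} R.~Schaback and H.~Wendland. Adaptive greedy techniques for approximate solution of large RBF systems. \emph{Numer. Algorithms}, 24, 2000.

\bibitem{SZ13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{Proc. ICML}, 2013.

\bibitem{VKP21} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{Proc. AISTATS}, 2021.

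\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{Wenzel26} T.~Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

\bibitem{WSH23} T.~Wenzel, G.~Santin, and B.~Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. \emph{Constr. Approx.}, 57, 2023. arXiv:2105.07411.

\bibitem{WH13} D.~Wirtz and B.~Haasdonk. A vectorial kernel orthogonal greedy algorithm. \emph{Dolomites Res. Notes Approx.}, 6, 2013.

\bibitem{Wynn} H.~P. Wynn. The sequential generation of $D$-optimum experimental designs. \emph{Ann. Math. Statist.}, 41, 1970.

\bibitem{ZK11} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

\end{thebibliography}

\end{document}
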